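# Counting Jointly Sparse Signals

Claude

*Autonomous unpublished manuscript*

### Abstract

*We ask how many signals can be sparse over two bases at once. Let the bases be orthonormal with coherence $\mu$, let the sparsities be $k_1,k_2$, and put $K=\mu^2k_1k_2$. The uncertainty principle excludes nonzero signals when $K<1$. We prove that, for every $K$, such signals have at most $\exp(O(K\log^2 n))$ different supports, with no assumption on their nonzero entries. For bounded $K$ the Walsh–Hadamard basis attains this bound. More generally, in any dictionary of $N$ atoms with coherence $\mu$, the $k$-term representations of any signal have at most $\exp((1+\mu k)^2\,\mathrm{polylog}\,N)$ supports. The proof also gives a listing algorithm. It finds a sparsest exact representation in quasi-polynomial time whenever $k\le\mu^{-1}\mathrm{polylog}\,N$, a range that extends past the threshold for uniqueness.*

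**Keywords:** uncertainty principle, sparse representation, coherence, list decoding, spectral sparsification

## I. Introduction

A signal $x\in\mathbb C^n$ is jointly sparse over two unitary matrices $U_1,U_2$ if

$$\|U_1x\|_0\le k_1\quad\text{and}\quad\|U_2x\|_0\le k_2. \tag{JS}$$

The standard example is the Dirac comb, which has $\sqrt n$ nonzero entries in both time and frequency. Oymak and Hassibi [1] studied the recovery of such signals by minimizing a sum of two $\ell_1$ norms. They judged the gain over Basis Pursuit to be modest, on the grounds that there are few signals of this kind. They also noted that no nonzero one exists with $k_1+k_2\le n$ for generic bases, or for the time-frequency pair at prime lengths [2].

We ask how few these signals are when they do exist. Since they come in subspaces, the thing to count is the pair of supports. At the sparsity of the comb, the trivial bound is $\exp(O(\sqrt n\log n))$.

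Taking $\Phi=[U_1^*,\,-U_2^*]$ and $b=0$ makes this a question about sparse solutions of a linear system,

$$\Phi z=b,\qquad \|z\|_0\le k. \tag{SR}$$

We therefore have two goals:

- To count the supports that occur in (JS), for an arbitrary pair of bases.
- To count and find the solutions of (SR) when the coherence of $\Phi$ no longer forces uniqueness.

**Background:** Let $\mu$ be the largest modulus of an entry of $U_1U_2^*$ and let $K=\mu^2k_1k_2$. A nonzero solution of (JS) requires $K\ge1$ [3], [4]. The work that followed [1] concentrated on the limitations of sums of norms [5]. The closest counting result is due to Haviv and Regev [6, Corollary 3.3]. For the Walsh–Hadamard transform, they show that at most $2^{O(K\log n\log k_2)}$ solutions have all entries in $\{0,\pm1\}$. They approximate a signal by sampling its spectrum and then round, which needs a gap between the zero and nonzero entries.

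For (SR), Basis Pursuit and greedy methods find the unique solution when $k<\frac12(1+1/\mu)$, where $\mu$ is the coherence of $\Phi$ [7], [8]. The general problem is NP-hard [9]. For the time-frequency pair, Dragotti and Lu [10] use Prony's method to list in polynomial time all representations with $k_1k_2<n/2$. Abo Khamis, Gilbert, Ngo and Rudra [11] bound the size of a list of approximate solutions when $\mu k$ is below a constant and the supports have limited overlap. They leave listing algorithms as an open problem.

**Contributions:** We prove that (JS) has at most $\exp(O(K\log^2n))$ support pairs, for arbitrary bases and arbitrary complex entries. The exponent is optimal for bounded $K$. For larger $K$, our examples match it only up to a factor $\min\{\sqrt K,\log n\}$. We prove a corresponding bound for (SR) in every dictionary and give a deterministic listing algorithm. To our knowledge, no quasi-polynomial bound on the count or on the running time was known for general dictionaries, even at $k=10/\mu$. The results resemble Karger's bound on the number of near-minimum cuts of a graph [12], with $1/\mu$ in the role of the minimum cut. They concern exact representations only.

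The main difficulty is that the nonzero entries can occupy arbitrarily many scales, so an approximation of fixed precision does not reveal the support. We overcome this with a single Euclidean norm that has a short description and under which a greedy rule never selects a wrong atom, at any scale.

## II. Problem Setup

Let $\Phi\in\mathbb C^{d\times N}$, $N\ge2$, have unit columns $\varphi_i$, called atoms. Let $\Phi_S$ be the submatrix with columns in $S\subseteq[N]$. Put

$$M=I-\Phi^*\Phi,\qquad L=\log(2N).$$

An unmarked norm is the Euclidean or operator norm, and $\|r\|_H^2=r^*Hr$ for $H\succ0$. We write $\mathbf i=\sqrt{-1}$. The letter $C$ denotes absolute constants, which may differ between occurrences.

**Remark:** Lemmas IV.1, IV.2 and V.1 are proved in the appendix.

### A. Weighted Sparsity

Weights allow us to treat (JS) and (SR) together.

**Definition II.1.** Fix $\alpha\ge1$ and weights $\omega_i>0$ with $|\varphi_i^*\varphi_j|\le\omega_i\omega_j$ for all $i\ne j$. A set $S$ is *admissible* if $\sum_{i\in S}\omega_i^2\le\alpha$. We write $\mathcal S(b)$ for the family of admissible sets that are the support of some solution of $\Phi z=b$.

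There are two cases of interest.

- **Two bases.** Give the atoms of the first basis $\omega_i^2=\mu\sqrt{k_2/k_1}$ and those of the second $\omega_i^2=\mu\sqrt{k_1/k_2}$. With $\alpha=\max\{1,2\sqrt K\}$, any set of at most $k_1$ atoms of the first basis and $k_2$ of the second is admissible.
- **Coherence $\mu$.** Take $\alpha=\max\{1,\mu k\}$ and $\omega_i^2=\alpha/k$. The admissible sets are those of size at most $k$.

Throughout, we put

$$\beta_i=\omega_i\sqrt\alpha,\qquad a_j=\Big(\frac{M_{ij}}{\omega_i\omega_j}\Big)_{i\in[N]}.$$

Since $M$ has zero diagonal, $\|a_j\|_\infty\le1$.

**Lemma II.1.** *If $S$ is admissible, then $\|M_{S,S}\|_F\le\alpha$, and $\|M_{i,S}\|\le\beta_i$ for every $i$. In particular, $\Phi_S^*\Phi_S$ has norm at most $1+\alpha$, at most $4\alpha^2$ eigenvalues below $1/2$, and at most $\alpha^2$ eigenvalues above $2$.*

*Proof.* Sum the inequalities $|M_{ij}|^2\le\omega_i^2\omega_j^2$, and use $\Phi_S^*\Phi_S=I-M_{S,S}$. ∎

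## III. Main Results

**Theorem III.1.** *Let $n\ge2$. The solutions of (JS) have at most $\exp(CK\log^2n)$ different pairs $(\operatorname{supp}U_1x,\operatorname{supp}U_2x)$. They form a union of at most this many subspaces, each of dimension at most $K$.*

This follows from a statement about dictionaries. Running time is counted in exact arithmetic operations, square roots and comparisons.

**Theorem III.2.** *Let $1\le\Lambda\le1+\alpha$ satisfy $\|\Phi_S\|^2\le\Lambda$ for all admissible $S$. For every $b\in\mathbb C^d$,*

$$|\mathcal S(b)|\le\exp\big(C\alpha^2L(L+\Lambda)\big).$$

*Given $\Phi,b,\omega,\alpha,\Lambda$, a deterministic algorithm lists $\mathcal S(b)$ in time $\mathrm{poly}(d)\exp(C\alpha^2L(L+\Lambda))$.*

**Remark:** One may always take $\Lambda=1+\alpha$, and for two bases one may take $\Lambda=2$. Section V removes $\Lambda$ from the count at the price of a factor $\log^2(2\alpha)$.

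*Proof of Theorem III.1.* Fix sets $S_1,S_2$ of sizes at most $k_1,k_2$. Consider the space of vectors supported in $S_1$ whose image under $U_2U_1^*$ is supported in $S_2$. The submatrix $(U_2U_1^*)_{S_2,S_1}$ is an isometry on this space and has squared Frobenius norm at most $K$. The space therefore has dimension at most $K$. If $K<1$, only $x=0$ remains. Otherwise, apply Theorem III.2 with $\Phi=[U_1^*,-U_2^*]$, $b=0$, $\alpha=2\sqrt K$ and $\Lambda=2$. ∎

### A. Listing Sparse Representations

The two choices of weights give the following.

**Corollary III.1.** *For every signal $b$:*

- *The supports of all representations $b=U_1^*z_1+U_2^*z_2$ with $\|z_i\|_0\le k_i$ can be listed in time $\exp(C(1+K)\log^2n)$.*
- *In any dictionary of coherence $\mu$, the supports of all solutions of (SR) can be listed in time $\mathrm{poly}(d)\,N^{C\alpha^2(\alpha+\log N)}$, where $\alpha=\max\{1,\mu k\}$.*

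Thus, for $k\le\mu^{-1}\mathrm{polylog}\,N$, one can decide (SR) and find a sparsest solution in quasi-polynomial time. With $b=0$, one can decide whether some $k$ atoms are linearly dependent.

### B. Converse Results

Neither the power of $K$ nor the power of $\log n$ in Theorem III.1 can be lowered.

**Lemma III.1.** *Let $U_1=I$, $k_1=k_2=\sqrt{Kn}$ and $K\le\sqrt n$.*

1. *If $U_2$ is the DFT, and $n$ and $K\ge4$ are perfect squares, then (JS) has at least $n^{K/8}$ support pairs.*
2. *If $U_2$ is the Walsh–Hadamard transform, and $n$ and $K\ge1$ are powers of $4$, then (JS) has at least $2^{\sqrt K(\log_2n)^2/8}$ support pairs.*

*Proof.* (1) Write $n=k^2$ and $K=a^2$. Choose polynomials $P_0,\dots,P_{a-1}$ of degree less than $a$, and set

$$x_{r+kj}=P_r(e^{2\pi\mathbf i j/k}),\qquad 0\le r<a,\quad 0\le j<k,$$

with all other entries zero. This is a combination of Dirac combs, and its spectrum lies in $a$ residue classes modulo $k$. Both supports therefore have size at most $ak$. Each $P_r$ can vanish at exactly $a-1$ prescribed $k$-th roots of unity. Since $2\le a\le\sqrt k$, this gives $\binom k{a-1}^a\ge k^{a(a-1)/2}\ge n^{K/8}$ supports.

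(2) The case $K=1$ is the subspace example of [6]. In general, write $n=4^p$ and $K=4^e$, so that $e\le p/2$. For each $u\in\mathbb F_2^e$, choose a $p$-dimensional subspace $V_u\subseteq\mathbb F_2^{2p-e}$. Let $x$ be the indicator of $\bigcup_u\{u\}\times V_u$. Its transform is supported in $\mathbb F_2^e\times\bigcup_uV_u^\perp$, so both supports have size at most $2^{p+e}$. Graphs of linear maps give at least $2^{p(p-e)}\ge2^{p^2/2}$ choices for each $V_u$. ∎

In particular, the list in Corollary III.1 can have superpolynomial length already at $K=1$.

## IV. Proof of Theorem III.2

If $\alpha^2\ge N$, exhaustive search over all $2^N$ sets suffices. We assume $\alpha^2<N$ from now on.

We describe an unknown $S\in\mathcal S(b)$ by growing a set $T\subseteq S$ with two kinds of steps. A greedy step adds an atom that correlates strongly with the span of $b$ and the known atoms, and needs no description. When no greedy step is available, the largest remaining coefficients can be located by a choice from a short list.

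### A. Construction of the Norm

A greedy step could select a wrong atom because $\Phi_S$ may be nearly singular. By Lemma II.1, this happens in only $O(\alpha^2)$ directions. The first lemma will control these directions using a few atoms outside $S$.

**Lemma IV.1.** *Let $\{m_i\}$ be finitely many vectors of norm at most $1$ in a complex Euclidean space. Let $W$ be a subspace of dimension at most $D$, where $D\ge1$ is an integer. There is a linearly independent subfamily $\{m_q\}_{q\in Q}$ with $|Q|\le3D\log_2(D+1)$ such that*

$$|m_i^*v|\le2\operatorname{dist}(v,W)$$

*for all $i$ and all $v$ orthogonal to this subfamily.*

The second lemma is a discretized form of spectral sparsification [13].

**Lemma IV.2.** *Let $G=\sum_jg_jg_j^*\succ0$ be a sum of at most $N$ terms, with $g_j\in\mathbb C^q$. There are integers $0\le s_j\le18N$, at most $8q$ of them nonzero, such that*

$$\tfrac12G\preceq\sum_js_jg_jg_j^*\preceq10\,G.$$

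Let $H_0\succ0$ and $\Lambda\ge1$. Call an admissible set $S$ *regular* if $\Phi_S^*H_0\Phi_S$ has no eigenvalue above $\Lambda$ and at most $5\alpha^2$ eigenvalues below $1/2$. For Theorem III.2 we take $H_0=I$, and then every admissible set is regular. Section V uses other choices of $H_0$.

**Lemma IV.3.** *There is a list $\mathcal H$ of at most $\exp(C\alpha^2L^2)$ positive definite matrices, depending only on $\Phi,\alpha,H_0$, with the following property. For every regular $S$, some $H\in\mathcal H$ satisfies*

$$\|\Phi_Sv\|_H^2\le3\Lambda\|v\|^2\quad\text{for all }v\in\mathbb C^S, \tag{1}$$

$$|\varphi_i^*r|\le10\beta_i\|r\|_H\quad\text{for all }i\notin S,\ r\in\operatorname{range}\Phi_S. \tag{2}$$

*Proof.* Put $D=\lfloor5\alpha^2\rfloor$ and $q_0=3D\log_2(D+1)$. Since $\alpha^2<N$, we have $q_0\le C\alpha^2L$. Consider every $Q\subseteq[N]$ with $|Q|\le q_0$ and every $s\in\{0,\dots,18N\}^N$ with at most $8|Q|$ nonzero entries. Set $g_j=\Phi_Q^*\varphi_j$ and $\tilde G=\sum_js_jg_jg_j^*$. Whenever $\tilde G$ is invertible, include

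$$H=H_0+\Phi_Q\tilde G^{-1}\Phi_Q^*$$

in the list. The empty set $Q$ gives $H=H_0$. The list has at most $(N+1)^{q_0}(18N^2+1)^{8q_0}$ members, as required.

Now fix a regular $S$. Let $W$ be spanned by the eigenvectors of $\Phi_S^*H_0\Phi_S$ with eigenvalue below $1/2$. Then $\dim W\le D$ and

$$\operatorname{dist}(v,W)\le\sqrt2\,\|\Phi_Sv\|_{H_0}.$$

For $i\notin S$, the vector $m_i=\Phi_S^*\varphi_i/\beta_i$ has norm at most $1$ by Lemma II.1. Take $Q$ from Lemma IV.1.

The matrix $B=\Phi_Q^*\Phi_S$ has independent rows, so $G=BB^*=\sum_{j\in S}g_jg_j^*$ is positive definite. Take $s$ from Lemma IV.2. The matrix $\Pi=B^*G^{-1}B$ is the orthogonal projection onto $\operatorname{span}\{m_q\}_{q\in Q}$, with $\Pi=0$ if $Q$ is empty. For $r=\Phi_Sv$ we obtain

$$\|r\|_{H_0}^2+\tfrac1{10}\|\Pi v\|^2\le\|r\|_H^2\le\|r\|_{H_0}^2+2\|\Pi v\|^2. \tag{3}$$

The right side is at most $(\Lambda+2)\|v\|^2$, which proves (1). For (2), apply Lemma IV.1 to $v-\Pi v$:

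$$\frac{|\varphi_i^*r|}{\beta_i}=|m_i^*v|\le\|\Pi v\|+2\operatorname{dist}(v-\Pi v,W)\le3\|\Pi v\|+2\sqrt2\,\|r\|_{H_0}.$$

By Cauchy–Schwarz and (3), this is at most $\sqrt{90+8}\,\|r\|_H$. ∎

### B. Growing the Support

Fix $b$ and $H\in\mathcal H$. For $T\subseteq[N]$, let

$$E_T=\operatorname{span}\big(\{b\}\cup\{\varphi_j:j\in T\}\big).$$

For $i\notin T$, let $f_i\in E_T$ be the unique vector such that

$$f_i^*Hr=\varphi_i^*r/\beta_i\quad\text{for all }r\in E_T.$$

Call $T$ *closed* if $\|f_i\|_H\le10$ for every $i\notin T$. The closure $\operatorname{cl}(T)$ is obtained by adding the smallest violating index, recomputing the $f_i$, and repeating until the set is closed. Selecting atoms by their correlation with a subspace is familiar from rank-aware pursuit [14]. Here the choice of $H$ guarantees that every selection is correct.

**Lemma IV.4.** *If $b\in\operatorname{range}\Phi_S$, $H$ satisfies (2), and $T\subseteq S$, then $\operatorname{cl}(T)\subseteq S$.*

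*Proof.* As long as $T\subseteq S$, we have $E_T\subseteq\operatorname{range}\Phi_S$. For $i\notin S$, taking $r=f_i$ in (2) gives $\|f_i\|_H\le10$. Hence no such index is added. ∎

The next lemma supplies the second kind of step. It combines the perceptron argument [15] with Maurey's sampling argument [16]. The latter is also the main tool of [6].

**Lemma IV.5.** *Let $T$ be closed and let $t\ge1$ be an integer. There is an explicit list $\mathcal U(T,t)$ of at most $\exp(CtL(1+L/\Lambda))$ vectors with the following property. Suppose that $y\in\mathbb C^N$ has admissible support and*

$$\Phi y\in E_T,\qquad\Lambda\|y\|^2\le t,\qquad\|\Phi y\|_H^2\le3t.$$

*Then some $u\in\mathcal U(T,t)$ satisfies $|y_i/\beta_i-u_i|\le1$ for all $i\notin T$.*

*Proof.* Put $r=\Phi y$. Since $y=\Phi^*r+My$, we have

$$\frac{y_i}{\beta_i}=f_i^*Hr+\frac{(My)_i}{\beta_i},\qquad i\notin T. \tag{4}$$

We approximate each term to within $1/2$.

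*First term.* Start from $r'=0$. Suppose that $|f_i^*H(r-r')|>1/2$ for some $i\notin T$. Choose $\zeta\in\{\pm1,\pm\mathbf i\}$ with $\operatorname{Re}(\bar\zeta f_i^*H(r-r'))>1/3$, and add $\zeta f_i/300$ to $r'$. Because $\|f_i\|_H\le10$, this lowers $\|r-r'\|_H^2$ by at least

$$\frac2{900}-\frac{100}{300^2}=\frac1{900}.$$

The process stops within $2700t$ steps. Thus $r'$ is one of the at most $(4N+1)^{2700t}$ sums of at most $2700t$ vectors of the form $\zeta f_i/300$.

*Second term.* The vector with entries $(My)_i/\beta_i$ equals $\sum_j(\omega_jy_j/\sqrt\alpha)\,a_j$. By admissibility,

$$\sum_j\frac{\omega_j|y_j|}{\sqrt\alpha}\le\|y\|\le\sqrt{t/\Lambda}.$$

The vector therefore lies in the convex hull of the $4N$ points $\zeta\rho a_j$, where $\rho=\sqrt{2t/\Lambda}$. Write it as the mean of a random such point, and average $p$ independent copies. Apply Hoeffding's inequality to the real and imaginary parts. The probability that some entry is off by more than $1/2$ is at most $4N\exp(-p/(16\rho^2))$. For $p=\lceil64tL/\Lambda\rceil$ this is less than $1$, so one of the $(4N)^p$ possible averages is accurate.

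Let $\mathcal U(T,t)$ consist of all vectors $(f_i^*Hr'+c_i)_{i\notin T}$, with $r'$ one of the sums and $c$ one of the averages above. ∎

### C. Counting the Choices

Let $\Phi z=b$, and suppose that $S=\operatorname{supp}z$ is regular. Choose $H$ by Lemma IV.3 and start from $T_1=\operatorname{cl}(\emptyset)\subseteq S$.

Suppose that $T_\ell\subsetneq S$ is closed. Let $z^{(\ell)}$ be $z$ with its entries in $T_\ell$ set to zero, and put

$$h_\ell=\max_{i\notin T_\ell}\frac{|z_i|}{\beta_i},\qquad y=\frac{4z^{(\ell)}}{h_\ell},\qquad\tau_\ell=\Lambda\|y\|^2,\qquad t_\ell=\lceil\tau_\ell\rceil.$$

We have $\Phi z^{(\ell)}=b-\sum_{j\in T_\ell}z_j\varphi_j\in E_{T_\ell}$, and (1) gives $\|\Phi y\|_H^2\le3\tau_\ell$. Let $u^{(\ell)}\in\mathcal U(T_\ell,t_\ell)$ be the vector provided by Lemma IV.5. Define

$$T_{\ell+1}=\operatorname{cl}\Big(T_\ell\cup\{i\notin T_\ell:|u_i^{(\ell)}|>1\}\Big). \tag{5}$$

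An index outside $S$ has $y_i=0$, and hence $|u_i^{(\ell)}|\le1$. By Lemma IV.4, $T_{\ell+1}\subseteq S$. On the other hand, every index with $|y_i|/\beta_i>2$ is added. So the set grows strictly, the process ends at $S$, and $h_{\ell+1}\le h_\ell/2$ whenever another round takes place.

We now bound $\sum_\ell t_\ell$. Fix $i\in S$. In the rounds with $i\notin T_\ell$, the ratio $|z_i|/(\beta_ih_\ell)$ is at most $1$, and it at least doubles from one round to the next. Its squares therefore sum to at most $4/3$. Since $\sum_{i\in S}\beta_i^2\le\alpha^2$,

$$\sum_\ell\tau_\ell=16\Lambda\sum_{i\in S}\beta_i^2\sum_{\ell:\,i\notin T_\ell}\Big(\frac{|z_i|}{\beta_ih_\ell}\Big)^2\le\frac{64}3\Lambda\alpha^2.$$

Next, apply (4) at an index attaining $h_\ell$. Closedness and Lemma II.1 give

$$4\le10\sqrt{3\tau_\ell}+\|y\|\le19\sqrt{\tau_\ell}.$$

Thus $\tau_\ell\ge1/23$ and $t_\ell\le24\tau_\ell$. We conclude that

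$$\sum_\ell t_\ell\le t_0:=\lfloor512\Lambda\alpha^2\rfloor. \tag{6}$$

This bound does not depend on the magnitudes of the entries of $z$.

By (5), the set $S$ is determined by the record

$$H,\ (t_1,u^{(1)}),\ (t_2,u^{(2)}),\ \dots$$

In particular, the scales $h_\ell$ need not be recorded. There are $2^{t_0}$ sequences of positive integers satisfying (6), including the empty one. The number of records is therefore at most

$$|\mathcal H|\cdot2^{t_0}\cdot\exp\big(Ct_0L(1+L/\Lambda)\big)\le\exp\big(C\alpha^2L(L+\Lambda)\big). \tag{7}$$

This bounds the number of regular members of $\mathcal S(b)$. With $H_0=I$, it is the bound claimed in the theorem.

The algorithm runs through all records and follows (5) for each, in the manner of other sample-enumeration algorithms such as [17]. Each record takes $\mathrm{poly}(d,N)$ operations. The final set $T$ is kept if it is admissible, the system $\Phi_Tv=b$ is solvable, and no coordinate vanishes on all of its solutions. A complex affine space is not a finite union of proper affine subspaces, so this test accepts exactly the members of $\mathcal S(b)$. Removing duplicates completes the proof. ∎

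## V. Extension to Highly Redundant Dictionaries

In a highly redundant dictionary, $\Lambda$ can be of order $\alpha$. The exponent in Theorem III.2 is then cubic in $\alpha$. For the count, this loss can be avoided.

**Theorem V.1.** *For every dictionary and every $b$,*

$$|\mathcal S(b)|\le\exp\big(C\alpha^2\log^2(2\alpha)\,L^2\big).$$

*In particular, this bounds the number of supports in (SR), with $\alpha=\max\{1,\mu k\}$.*

By Lemma III.1, the exponent is optimal up to logarithmic factors. The proof groups together the supports whose atoms are concentrated along the same directions.

**Lemma V.1.** *The admissible sets can be divided into at most $\exp(C\alpha^2\log^2(2\alpha)L^2)$ classes so that, for $S,S'$ in the same class and all $r\in\mathbb C^d$,*

$$\|\Phi_S^*r\|\le2\|\Phi_{S'}^*r\|+8\|r\|.$$

*Proof of Theorem V.1.* As before, we may assume $\alpha^2<N$. Fix a class and a member $S'$. Let $Y$ be spanned by the eigenvectors of $\Phi_{S'}\Phi_{S'}^*$ with eigenvalue above $2$. By Lemma II.1, $\dim Y\le\alpha^2$. Let $P$ be the orthogonal projection onto $Y^\perp$, and put

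$$H_0=P+\frac{I-P}{1+\alpha}.$$

For every $S$ in the class, Lemma V.1 gives $\|\Phi_S^*P\|\le2\sqrt2+8<11$. Hence $\Phi_S^*H_0\Phi_S\preceq122\,I$. This matrix differs from $\Phi_S^*\Phi_S$ by a matrix of rank at most $\alpha^2$, so it has at most $5\alpha^2$ eigenvalues below $1/2$. Every member of the class is therefore regular for this $H_0$ and $\Lambda=122$. Apply (7) and sum over the classes. ∎

We do not know whether the exponent in Theorem III.1 can be lowered to $O(K\log n+\sqrt K\log^2n)$, which would match Lemma III.1.

## VI. Appendix

### A. Proof of Lemma IV.1

We first take a basis of maximal volume and then select greedily. The determinant estimate is of the kind used for reduced bases in [18].

Let $P_W$ be the orthogonal projection onto $W$. Among the vectors $P_Wm_i$, choose a basis of their span with maximal volume, indexed by $Q_1$. Then $|Q_1|\le D$. By Cramer's rule,

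$$P_Wm_i=\sum_{q\in Q_1}c_{iq}P_Wm_q,\qquad|c_{iq}|\le1.$$

Put $m_i'=m_i-\sum_{q\in Q_1}c_{iq}m_q$. These vectors lie in $W^\perp$ and have norm at most $D+1$. Each is within distance $1$ of $\operatorname{span}\{m_q\}_{q\in Q_1}$.

Starting from $Q_2=\emptyset$, add an index $i$ whenever $m_i'$ is at distance greater than $2$ from $\operatorname{span}\{m_q'\}_{q\in Q_2}$. Let $p$ be the final size of $Q_2$, and suppose that $p>D$.

The Gram matrix of the selected vectors has determinant greater than $4^p$. Its $D$ largest eigenvalues sum to at most $p(D+1)^2$. Its other eigenvalues sum to at most $p$, because the matrix of selected vectors is within Frobenius distance $\sqrt p$ of a matrix of rank at most $D$. The arithmetic–geometric mean inequality gives

$$4^p<(D+1)^{2D}\Big(\frac pD\Big)^D\Big(\frac p{p-D}\Big)^{p-D}\le(D+1)^{2D}\,2^p,$$

where the last step uses that the binary entropy is at most one bit. Hence $p\le2D\log_2(D+1)$. This bound also holds if $p\le D$.

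Suppose that $v\perp m_q$ for all $q\in Q_1\cup Q_2$. Then $m_i^*v=(m_i')^*v$ for all $i$, and $v\perp m_q'$ for all $q\in Q_2$. Subtracting from $m_i'$ its projection onto $\operatorname{span}\{m_q'\}_{q\in Q_2}$ leaves a vector in $W^\perp$ of norm at most $2$. Therefore $|m_i^*v|\le2\operatorname{dist}(v,W)$. Finally, let $Q\subseteq Q_1\cup Q_2$ index a basis of $\operatorname{span}\{m_q\}_{q\in Q_1\cup Q_2}$. ∎

### B. Proof of Lemma IV.2

We use the following case of the theorem of Batson, Spielman and Srivastava.

**Theorem VI.1 ([13]).** *If $A=\sum_jv_jv_j^T\succ0$ with $v_j\in\mathbb R^p$, then there are weights $\sigma_j\ge0$, at most $4p$ of them nonzero, with $A\preceq\sum_j\sigma_jv_jv_j^T\preceq9A$.*

Discard the indices with $g_j^*G^{-1}g_j<1/(2N)$. Since $g_jg_j^*\preceq(g_j^*G^{-1}g_j)\,G$, the remaining sum $G'$ satisfies $G/2\preceq G'\preceq G$.

Apply Theorem VI.1 on $\mathbb R^{2q}$ to the quadratic form

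$$\xi^*G'\xi=\sum_j\big[(\operatorname{Re}g_j^*\xi)^2+(\operatorname{Im}g_j^*\xi)^2\big].$$

Averaging the resulting inequalities at $\xi$ and $\mathbf i\xi$ gives weights $\sigma_j\ge0$, at most $8q$ of them nonzero, with

$$G'\preceq\sum_j\sigma_jg_jg_j^*\preceq9G'.$$

In particular, $\sigma_jg_j^*G^{-1}g_j\le9$, so $\sigma_j\le18N$. Take $s_j=\lceil\sigma_j\rceil$. Rounding up adds at most $G$ to the sum. ∎

### C. Proof of Lemma V.1

We use [19, Theorem 1.1], with its accuracy parameter fixed to a small constant.

**Theorem VI.2 ([19]).** *Let $X\in\mathbb C^N$ be random with $\|X\|_\infty\le1$, and let $s\ge1$. With positive probability, $m=\lceil Cs\log^2(2s)L\rceil$ independent copies of $X$ satisfy*

$$\Big|\frac1m\sum_{l=1}^m|X_l^*f|^2-\mathbb E|X^*f|^2\Big|\le\frac12$$

*for all $f$ with $\|f\|_1\le\sqrt s$ and $\mathbb E|X^*f|^2\le1$.*

For an admissible $S$, let $X=a_j$ with probability $\omega_j^2/\alpha$ for each $j\in S$, and let $X=0$ otherwise. Write $q_S(f)=\mathbb E|X^*f|^2$. Apply Theorem VI.2 with $s=\alpha^2$ and fix a successful sample. By homogeneity, its empirical form $\hat q$ satisfies

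$$|\hat q(f)-q_S(f)|\le\tfrac12\big(q_S(f)+\|f\|_1^2/\alpha^2\big)\quad\text{for all }f.$$

Put two sets in the same class if they have the same sample. There are at most $(N+1)^m$ classes. For $S,S'$ in one class,

$$q_S(f)\le3q_{S'}(f)+2\|f\|_1^2/\alpha^2.$$

Let $\xi$ be supported in $J=S\cup S'$, and take $f=(\omega_i\xi_i)_i$. Then $\alpha q_S(f)=\|(M\xi)_S\|^2$, and likewise for $S'$. Also $\|f\|_1^2\le2\alpha\|\xi\|^2$. It follows that

$$\|(M\xi)_S\|\le2\|(M\xi)_{S'}\|+2\|\xi\|.$$

Since $\Phi^*\Phi\xi=\xi-M\xi$, this gives

$$\|\Phi_S^*\Phi\xi\|\le2\|\Phi_{S'}^*\Phi\xi\|+5\|\xi\|. \tag{8}$$

Finally, split any $r\in\mathbb C^d$ according to the eigenvalues of $\Phi_J\Phi_J^*$ that are above $1$ and those that are at most $1$. This gives $r=\Phi\xi+r'$, where $\xi$ is supported in $J$, $\|\xi\|\le\|r\|$ and $\|\Phi_J^*r'\|\le\|r\|$. By (8),

$$\|\Phi_S^*r\|\le2\big(\|\Phi_{S'}^*r\|+\|r\|\big)+5\|r\|+\|r\|=2\|\Phi_{S'}^*r\|+8\|r\|.\qquad∎$$
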